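# A short convergence proof for inertial projection and contraction algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the weak convergence theorem of Dong, Cho, Zhong and Rassias for the inertial projection and contraction algorithm. The setting is a solvable variational inequality in a Hilbert space, with a monotone $L$-Lipschitz mapping and a step size $0<\tau<1/L$. The proof uses one energy, which is nonnegative by definition and gives at once the square summability of the steps and the convergence of the distance to each solution. It applies to arbitrary inertial parameters in $[0,\alpha]$, $\alpha<1$, monotone or not, whenever the relaxation factor satisfies $0<\gamma<2(1-\alpha)^2/(1-\alpha+2\alpha^2)$. The original hypotheses imply these. We also treat the modified algorithm of the same authors, and show by an example that the bound on $\gamma$ cannot be increased uniformly in $\tau$.

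**Keywords** Variational inequality · Projection and contraction algorithm · Inertial algorithm · Weak convergence

**Mathematics Subject Classification** 47J20 · 47H05 · 65K15

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. Given $f:H\to H$, the variational inequality asks for $x^*\in C$ with

$$\langle f(x^*),x-x^*\rangle\ge 0,\quad\forall x\in C. \tag{1}$$

We write $SOL(C,f)$ for its solution set.

For monotone Lipschitz $f$, Korpelevich's extragradient method [1] solves (1) with two projections per iteration. The projection and contraction method [2–4] uses only one:

$$\begin{cases} y^k=P_C(x^k-\tau f(x^k)),\\ d^k=(x^k-y^k)-\tau(f(x^k)-f(y^k)),\\ x^{k+1}=x^k-\gamma\beta_kd^k,\end{cases} \tag{2}$$

where $\gamma\in(0,2)$ and $\beta_k=\langle x^k-y^k,d^k\rangle/\|d^k\|^2$.

Following the inertial proximal methods of [5, 6], Dong, Cho, Zhong and Rassias [7] applied the step (2) at the extrapolated point $w^k=x^k+\alpha_k(x^k-x^{k-1})$. Their main result [7, Theorem 3.1] concerns a solvable problem (1), with $f$ monotone and $L$-Lipschitz on $H$ and $0<\tau<1/L$. It asserts weak convergence to a solution when $\{\alpha_k\}$ is nondecreasing, $\alpha_1=0$, $0\le\alpha_k\le\alpha<1$ and, for some $\sigma,\delta>0$,

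$$\delta>\frac{\alpha^2(1+\alpha)+\alpha\sigma}{1-\alpha^2},\qquad 0<\gamma\le\frac{2[\delta-\alpha((1+\alpha)+\alpha\delta+\sigma)]}{\delta[1+\alpha(1+\alpha)+\alpha\delta+\sigma]}. \tag{3}$$

Their proof adapts techniques of Alvarez and Attouch [5] and of Boţ, Csetnek and Hendrich [8].

Later work on relaxed inertial methods dispensed with $\sigma$ and $\delta$. In the present notation, it leads to the condition

$$0<\gamma<\frac{2(1-\alpha)^2}{1-\alpha+2\alpha^2}; \tag{4}$$

see [9–13]. The simplest arguments we know that can be applied to the algorithm of [7] are those of Alves, Geremia and Marcavillaca [11, Theorems 2.2 and 2.3] and of Maulén, Fierro and Peypouquet [12, Theorems 4 and 6]. Like the proof in [7], they have three stages. With $\varphi_k=\|x^k-u\|^2$ for a solution $u$, these are:

- (a) an energy of the type $\varphi_k-\alpha_k\varphi_{k-1}+c_k\|x^k-x^{k-1}\|^2$ is shown to be nonincreasing, using the monotonicity of $\{\alpha_k\}$;
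- (b) a separate argument, by a geometric series or by contradiction, bounds this energy from below;
- (c) a second summation argument, due to Alvarez and Attouch, shows that $\{\varphi_k\}$ converges.

Some other parameter sequences have also been treated. Attouch and Cabot [9] work under conditions that couple consecutive parameters. Maulén, Roldán and Vega [14] give an additional argument for sequences that decrease to their limit with summable excess.

In this paper, we replace (a)–(c) by a single inequality for an energy with constant coefficients (Lemma 3.2). The energy is nonnegative by definition, so (b) disappears. It differs from a fixed multiple of $\varphi_{k-1}$ by a term that tends to zero, so (c) disappears too. The monotonicity of $\{\alpha_k\}$ is never used. We thus obtain the theorem of [7] for every sequence $\{\alpha_k\}\subset[0,\alpha]$ under (4), which follows from (3). To our knowledge, this energy and the resulting freedom in $\{\alpha_k\}$ are new. The bound (4) and the remaining ingredients are known, and we prove them where they are used.

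## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence, $\omega_w(x^k)$ for the set of weak sequential cluster points of $\{x^k\}$, and $[t]_+=\max\{t,0\}$. Besides the weak sequential compactness of bounded sequences and the weak closedness of $C$, we use two elementary facts (see [15]):

$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2 \tag{5}$$

for all $x,y\in H$ and $\lambda\in\mathbb R$, and

$$\langle x-P_Cx,P_Cx-v\rangle\ge0,\quad\forall x\in H,\ v\in C. \tag{6}$$

**Lemma 2.1** (Opial [16]) *Let $F\subseteq H$ be nonempty. If $\lim_k\|x^k-u\|$ exists for every $u\in F$ and $\omega_w(x^k)\subseteq F$, then $\{x^k\}$ converges weakly to a point of $F$.*

*Proof* The sequence is bounded, so it suffices to show that any $u,u'\in\omega_w(x^k)$ coincide. The numbers $2\langle x^k,u-u'\rangle=\|x^k-u'\|^2-\|x^k-u\|^2+\|u\|^2-\|u'\|^2$ converge. Hence $\langle u,u-u'\rangle=\langle u',u-u'\rangle$, that is, $u=u'$. □

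For $\gamma>0$ and $0\le\alpha<1$, put $\nu:=(2-\gamma)/\gamma$. Then (4) is equivalent to

$$\nu(1-\alpha)^2>\alpha(1+\alpha), \tag{7}$$

and it implies $\gamma<2$. The next lemma serves only to check that the hypotheses of [7] are covered.

**Lemma 2.2** *If $0\le\alpha<1$ and $\sigma,\delta>0$, then (3) implies (4).*

*Proof* Put $b=\alpha(1+\alpha)+\sigma$ and $A=b+\alpha\delta$. Since $1+\alpha\ge\alpha(1+\alpha)$, condition (3) gives

$$\gamma\delta(1+A)\le2(\delta-\alpha A), \tag{8}$$

that is, $\nu\ge A(1+2\alpha/(\gamma\delta))>0$. By $2/\gamma>\nu$ and the Cauchy–Schwarz inequality,

$$\nu\ge(b+\alpha\delta)(1+\alpha\nu/\delta)\ge(\sqrt b+\alpha\sqrt\nu)^2 .$$

Therefore $\nu(1-\alpha)^2\ge b>\alpha(1+\alpha)$. □

*Remark 2.1* The proof in [7] uses the upper bound on $\gamma$ through (8), which suggests that a factor $\alpha$ is missing before $(1+\alpha)$ in the numerator of that bound. The argument above covers both readings.

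## 3 The inertial projection and contraction algorithm

We first recall the method of [7].

**Algorithm 3.1** *Given $x^0,x^1\in H$, compute for $k\ge1$*

$$\begin{cases} w^k=x^k+\alpha_k(x^k-x^{k-1}),\\ y^k=P_C(w^k-\tau f(w^k)),\\ d^k=(w^k-y^k)-\tau(f(w^k)-f(y^k)),\\ t^k=w^k-\gamma\beta_kd^k,\end{cases} \tag{9}$$

*and set $x^{k+1}=t^k$. Here $\beta_k=\langle w^k-y^k,d^k\rangle/\|d^k\|^2$ if $d^k\ne0$, and $\beta_k=0$ otherwise.*

We let the recursion run indefinitely. The stopping rule of [7] is discussed in Remark 3.1. The assumptions on the problem are those of [7].

**Condition 3.1** $SOL(C,f)\ne\emptyset$.

**Condition 3.2** $\langle f(x)-f(y),x-y\rangle\ge0$ for all $x,y\in H$.

**Condition 3.3** There is $L>0$ with $\|f(x)-f(y)\|\le L\|x-y\|$ for all $x,y\in H$.

The first lemma does not involve inertia. It combines the usual estimates for (2) (see [2–4]) with Minty's argument [17].

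**Lemma 3.1** *Assume Conditions 3.2 and 3.3, $0<\tau<1/L$ and $0<\gamma<2$. Let $\{w^k\}$ be any sequence in $H$, and define $y^k,d^k,t^k$ as in (9).*

(i) *For every $u\in SOL(C,f)$, we have $\|t^k-u\|^2+\nu\|t^k-w^k\|^2\le\|w^k-u\|^2$.*

(ii) *If $\{w^k\}$ is bounded and $t^k-w^k\to0$, then $\omega_w(w^k)\subseteq SOL(C,f)$.*

*Proof* Condition 3.3 gives $\|d^k-(w^k-y^k)\|\le\tau L\|w^k-y^k\|$. Squaring and using $\tau L<1$, we get $\|d^k\|^2\le2\langle w^k-y^k,d^k\rangle$. So $\beta_k\ge1/2$ unless $d^k=0$. Together with the triangle inequality, this yields

$$(1-\tau L)\|w^k-y^k\|\le\|d^k\|\le\frac2\gamma\|t^k-w^k\|. \tag{10}$$

Since $d^k-\tau f(y^k)=w^k-\tau f(w^k)-y^k$, inequality (6) and Condition 3.2 give

$$\langle d^k,y^k-v\rangle\ge\tau\langle f(y^k),y^k-v\rangle\ge\tau\langle f(v),y^k-v\rangle,\quad\forall v\in C. \tag{11}$$

(i) For $v=u$, the last term in (11) is nonnegative. Hence $\langle d^k,w^k-u\rangle\ge\langle d^k,w^k-y^k\rangle=\beta_k\|d^k\|^2$, and

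$$\|t^k-u\|^2\le\|w^k-u\|^2-\gamma(2-\gamma)\beta_k^2\|d^k\|^2=\|w^k-u\|^2-\nu\|t^k-w^k\|^2 .$$

(ii) By (10), $d^k\to0$ and $w^k-y^k\to0$. If $w^{k_i}\rightharpoonup\hat x$, then $y^{k_i}\rightharpoonup\hat x$, so $\hat x\in C$. Passing to the limit in the outer terms of (11) gives $\langle f(v),v-\hat x\rangle\ge0$ for all $v\in C$. Given $x\in C$, take $v=\hat x+s(x-\hat x)$ with $0<s\le1$, divide by $s$ and let $s\to0$. This gives $\langle f(\hat x),x-\hat x\rangle\ge0$. □

The second lemma contains the whole treatment of inertia.

**Lemma 3.2** *Let $0\le\alpha_k\le\alpha<1$, and let $\nu$ be any number satisfying (7). Let $u\in H$, $\{x^k\}_{k\ge0}\subset H$ and $w^k=x^k+\alpha_k(x^k-x^{k-1})$. If*

$$\|x^{k+1}-u\|^2+\nu\|x^{k+1}-w^k\|^2\le\|w^k-u\|^2,\quad\forall k\ge1, \tag{12}$$

*then $\sum_k\|x^k-x^{k-1}\|^2<\infty$ and $\lim_k\|x^k-u\|$ exists.*

*Proof* Put $\varphi_k=\|x^k-u\|^2$, $a_k=\|x^k-x^{k-1}\|^2$ and

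$$D_k=\varphi_k-\varphi_{k-1}+\nu(1-\alpha)a_k,\qquad E_k=(1-\alpha)\varphi_{k-1}+[D_k]_+ .$$

We apply (5) to $w^k-u$, and the convexity of $\|\cdot\|^2$ to $x^{k+1}-x^k=\alpha_k(x^k-x^{k-1})+(1-\alpha_k)\frac{x^{k+1}-w^k}{1-\alpha_k}$. This gives

$$\begin{aligned}\|w^k-u\|^2&=\varphi_k+\alpha_k\big(\varphi_k-\varphi_{k-1}+(1+\alpha_k)a_k\big),\\ \nu(1-\alpha)a_{k+1}&\le\alpha_k\nu(1-\alpha)a_k+\nu\|x^{k+1}-w^k\|^2 .\end{aligned}$$

Adding these two relations to (12), we obtain

$$D_{k+1}\le\alpha_k\big(D_k+(1+\alpha_k)a_k\big)\le\alpha[D_k]_++\alpha(1+\alpha)a_k. \tag{13}$$

The last expression is nonnegative, so it also bounds $[D_{k+1}]_+$. With $\varepsilon=\nu(1-\alpha)^2-\alpha(1+\alpha)>0$, it follows that

$$\begin{aligned}E_{k+1}-E_k&=(1-\alpha)D_k-\nu(1-\alpha)^2a_k+[D_{k+1}]_+-[D_k]_+\\&\le(1-\alpha)\big(D_k-[D_k]_+\big)-\varepsilon a_k\le-\varepsilon a_k.\end{aligned} \tag{14}$$

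As $E_k\ge(1-\alpha)\varphi_{k-1}\ge0$, the sequence $\{E_k\}$ converges, $\sum_ka_k<\infty$, and $\{x^k\}$ is bounded. Hence $|\varphi_k-\varphi_{k-1}|\le\sqrt{a_k}\,(\sqrt{\varphi_k}+\sqrt{\varphi_{k-1}})\to0$. Thus $D_k\to0$, and $(1-\alpha)\varphi_{k-1}=E_k-[D_k]_+$ converges. □

**Theorem 3.1** *Assume Conditions 3.1–3.3 and $0<\tau<1/L$. Let $0\le\alpha_k\le\alpha<1$ for all $k$, and let $\gamma$ satisfy (4), as it does under (3). Then the sequence $\{x^k\}$ of Algorithm 3.1 converges weakly to a point of $SOL(C,f)$.*

*Proof* Since $x^{k+1}=t^k$, Lemma 3.1(i) gives (12) for every $u\in SOL(C,f)$. By Lemma 3.2, $\lim_k\|x^k-u\|$ exists for each such $u$, and $x^k-x^{k-1}\to0$. Hence $w^k-x^k\to0$, $\{w^k\}$ is bounded, and $t^k-w^k\to0$. Lemma 3.1(ii) gives $\omega_w(x^k)=\omega_w(w^k)\subseteq SOL(C,f)$, and Lemma 2.1 applies. □

*Remark 3.1* In [7], the iteration stops if $y^k=w^k$ or $d^k=0$. By (9) and (10), these two events are equivalent, and then $x^{k+1}=y^k$. The first inequality in (11) shows that this point solves (1). Thus Theorem 3.1 contains [7, Theorem 3.1], with or without the stopping rule.

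*Remark 3.2* The first inequality in (13) is a variant of [12, Lemma 2], and the use of positive parts goes back to Alvarez and Attouch [5]. They take the positive part of $\varphi_k-\varphi_{k-1}$, which is useful once the steps are known to be square summable. The change here is to include the term $\nu(1-\alpha)a_k$ *before* taking the positive part, so that the same estimate also proves the summability. Equivalently,

$$E_k=\max\big\{(1-\alpha)\varphi_{k-1},\ \varphi_k-\alpha\varphi_{k-1}+\nu(1-\alpha)a_k\big\}$$

is the larger of a scaled squared distance and the classical energy for the constant parameter $\alpha$.

## 4 The modified algorithm and its convergence analysis

The same two lemmas give the second theorem of [7]. Let $S:H\to H$ be nonexpansive, with fixed point set $Fix(S)$.

**Algorithm 4.1** *Given $x^0,x^1\in H$, compute $w^k$ and $t^k$ by (9) and set*

$$x^{k+1}=(1-\mu_k)w^k+\mu_kS(t^k).$$

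**Condition 4.1** $F:=Fix(S)\cap SOL(C,f)\ne\emptyset$.

**Theorem 4.1** *Assume Conditions 3.2, 3.3 and 4.1, $0<\tau<1/L$ and $0<\gamma<2$. Suppose that, for all $k$,*

$$0\le\alpha_k\le\alpha<1,\qquad0<\underline\mu\le\mu_k\le\bar\mu<\frac{(1-\alpha)^2}{1-\alpha+2\alpha^2}.$$

*Then the sequence $\{x^k\}$ of Algorithm 4.1 converges weakly to a point of $F$.*

*Proof* The number $\nu'=(1-\bar\mu)/\bar\mu$ satisfies (7). Let $u\in F$. By (5), the bound $\|S(t^k)-u\|\le\|t^k-u\|$ and Lemma 3.1(i),

$$\|x^{k+1}-u\|^2+\nu'\|x^{k+1}-w^k\|^2+\underline\mu\,\nu\|t^k-w^k\|^2\le\|w^k-u\|^2. \tag{15}$$

By Lemma 3.2 with $\nu'$, the limit $\lim_k\|x^k-u\|$ exists and $x^k-x^{k-1}\to0$. So $w^k-x^k\to0$, and (15) forces $x^{k+1}-w^k\to0$ and $t^k-w^k\to0$. Lemma 3.1(ii) gives $\omega_w(x^k)\subseteq SOL(C,f)$.

Moreover, $\|S(w^k)-w^k\|\le\|w^k-t^k\|+\|x^{k+1}-w^k\|/\underline\mu\to0$. We finish with the usual demiclosedness argument. If $w^{k_i}\rightharpoonup\hat x$, then $\|w^{k_i}-S(\hat x)\|\le\|w^{k_i}-\hat x\|+o(1)$, whence

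$$\|\hat x-S(\hat x)\|^2=\|w^{k_i}-S(\hat x)\|^2-\|w^{k_i}-\hat x\|^2-2\langle w^{k_i}-\hat x,\hat x-S(\hat x)\rangle\le o(1).$$

Thus $\omega_w(x^k)\subseteq F$, and Lemma 2.1 applies. □

*Remark 4.1* In [7], $\bar\mu$ is half the upper bound on $\gamma$ in (3). Lemma 2.2, applied with $2\bar\mu$ in place of $\gamma$, shows that Theorem 4.1 contains [7, Theorem 4.1].

## 5 An example

This section is not needed for the proofs above. It shows that the shorter argument loses nothing in the constant in (4). Cortild and Peypouquet [13, Section 3.2] examined the corresponding bound for Krasnoselskii–Mann iterations numerically, using plane rotations. We use a rotation as well.

*Example 5.1* Let $H=C=\mathbb C$, viewed as $\mathbb R^2$, and let $f(z)=iz$. Conditions 3.1–3.3 hold with $L=1$ and $SOL(C,f)=\{0\}$. Fix $\alpha\in(0,1)$ and $\gamma\in(0,2)$ strictly above the bound in (4), so that $\nu(1-\alpha)^2<\alpha(1+\alpha)$. Take $x^0=x^1=1$, $\alpha_1=0$ and $\alpha_k=\alpha$ for $k\ge2$. We claim that Algorithm 3.1 gives $|x^k|\to\infty$ for every sufficiently small $\tau>0$.

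From (9), $d^k=i\tau(1-i\tau)w^k$, and $\beta_k=1/(1+\tau^2)$ if $w^k\ne0$. Thus $x^{k+1}=mw^k$, where

$$m=1-\frac{i\gamma\tau}{1+i\tau}\ne1,\qquad|m|^2+\nu|m-1|^2=1. \tag{16}$$

The characteristic equation of the recursion is $z^2=m((1+\alpha)z-\alpha)$. As $\tau\to0$, its roots satisfy $z_1\to1$ and $z_2\to\alpha$. Also $z_1\ne1$, because $m\ne1$. Multiply the identity in (16) by $|(1+\alpha)z_1-\alpha|^2$. Using (5) and $z^2-(1+\alpha)z+\alpha=(z-1)(z-\alpha)$, we obtain

$$(|z_1|^2-1)(|z_1|^2-\alpha)=|z_1-1|^2\big(\alpha(1+\alpha)-\nu|z_1-\alpha|^2\big).$$

For small $\tau$, the right side is positive and $|z_1|^2>\alpha$. Hence $|z_1|>1>|z_2|$.

Finally, $x^k=cz_1^{k-1}+(1-c)z_2^{k-1}$ for $k\ge1$, where $c=(m-z_2)/(z_1-z_2)\to1$ as $\tau\to0$. So, for small $\tau$, no $x^k$ vanishes, the stopping rule is never met, and $|x^k|\to\infty$.

## 6 Conclusions

For solvable monotone Lipschitz variational inequalities and $0<\tau<1/L$, the weak convergence of the inertial projection and contraction algorithm under (4) follows from the usual one-step estimates, the energy inequality (14) and Opial's lemma. The inertial parameters may vary arbitrarily in $[0,\alpha]$. The bound in (4) cannot be increased uniformly in $\tau$. We have not addressed the case of equality in that bound.
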